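\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\polylog}{\mathrm{polylog}}

\title{A Short Proof that Mixtures of Experts\\ Learn Latent Cluster Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A mixture of experts (MoE) can separate clusters whose gradients cancel when the data are pooled. The main theorem of Kawata et al.\ (2025) quantifies this for clustered single-index models with information exponent $k$: a four-phase gradient algorithm learns them from $\tilde O(d^{k-1})$ samples. We give a short, self-contained proof for the same algorithm and both of its activation classes. One proposition about a single neuron covers both SGD phases, and the router only has to reserve one expert for each cluster. No hypothesis on the signs of Hermite coefficients is needed. We recover every stated rate for errors $\epsilon\ge1/\polylog(d)$, which includes the whole range treated by the original proof. We recover the total sample complexity down to $\epsilon=\tilde\Theta(d^{-(k-1)/2})$.
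\end{abstract}

\section{Introduction}

A MoE combines several networks with a router that decides which of them see a given input. Since all experts are initialized and trained by the same rule, it is not obvious that they will divide the work. \citet{kawata} studied this question for a regression task in which each cluster has its own single-index function, while a further function is shared with coefficients that sum to zero. Their main theorem says that a MoE trained by stochastic gradient descent (SGD) learns all these functions.

Their proof identifies the best neuron of every expert and compares it with its competitors through several families of auxiliary sequences. The comparison is made once for exploration and twice more for expert learning. Strong recovery needs a further argument, and the analysis of the second layer is imported from \citet{oko}. We know of no other proof.

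\paragraph{Contributions.}
We prove the theorem without using any lemma of those papers. Three observations shorten the argument.
\begin{itemize}
\item \emph{The objective itself measures progress.} A neuron first follows the decoupled equations $\dot X_\ell=\gamma_\ell X_\ell^{k-1}$. After one coordinate escapes, the objective stays bounded below, and normalization contracts all irrelevant directions together. This treats exploration and expert learning at once.
\item \emph{One expert per cluster suffices.} The router step compares each expert's correlation with a cluster to the average over experts. We need one expert that is above average on that cluster alone. The remaining gates can be arbitrary.
\item \emph{The last phase is a linear smoother.} Its risk follows from the leave-one-out identity.
\end{itemize}
Remarks~\ref{rem:conv} and~\ref{rem:range} compare the two statements precisely. The separate lower bound of \citet{kawata} for a vanilla network is not considered here.

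\paragraph{Notation.}
Asymptotic notation refers to $d\to\infty$, and a tilde hides powers of $\log d$. An event holds w.h.p.\ if it fails with probability $d^{-\omega(1)}$. We write $\He_i$ for the monic Hermite polynomials, $\varphi$ for the standard Gaussian density, and $\E_c$ for expectation given cluster $c$.

\section{Related Works}

\paragraph{Theory of Mixture of Experts.}
\citet{chen} showed, for classification, that random initialization makes experts specialize and that a router can detect this. \citet{kawata} carried the mechanism over to nonlinear regression. The model, the algorithm and the four-stage outline used below are theirs. \citet{candocia} recently analyzed gradient EM for linear experts. \citet{abedsoltan} found that neurons of an ordinary network align with the plane spanned by a cluster's mean and its predictive direction. The same plane appears in our analysis.

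\paragraph{Gradient-based Feature Learning.}
The decomposition of spherical SGD into drift and martingale, and the $d^{k-1}$ time scale, come from \citet{bgj}. Selection of a direction by its initial overlap is analyzed by \citet{oko}, \citet{bgp} and \citet{simsek}. Fitting a link with fresh random biases follows \citet{damian}. For ReLU we adapt the two-trajectory argument of \citet{jin} for leaving saddle points. Our ridge bound is a variant of the exchangeability argument of \citet{mourtada}.

\section{Problem Setting and Preliminaries}

\subsection{Data Generation}
The information exponent of a polynomial $h=\sum_i\hat h_i\He_i$ is the least $i$ with $\hat h_i\ne0$.

\begin{assumption}[Teacher Models]\label{as:teacher}
Fix $C\ge2$, $\zeta\ge0$, and nonzero $s_1,\dots,s_C$ with $\sum_cs_c=0$. Fix polynomials $f_1^*,\dots,f_C^*,g^*$ of degree at most $p$ and even information exponent $k>2$. A sample is generated from a uniform $c\in[C]$ by
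\[
x=\rho v_c+z,\qquad y=f_c^*(w_c^*\cdot x)+s_cg^*(w_g^*\cdot x)+\nu,
\]
where $z\sim\mathcal N(0,I_d)$ and $\nu\sim\mathcal N(0,\zeta^2)$ are independent. The scale $\rho$ is a large polylogarithm: $\log^{p+4}d\le\rho=\tilde O(1)$.
\end{assumption}

\begin{assumption}[Task Correlation]\label{as:corr}
The vectors $v_c$ and $w_\ell^*$, $\ell\in[C]\cup\{g\}$, have unit length. They satisfy $v_c\cdot w_\ell^*=0$, $v_c\cdot v_{c'}=o(1)$ for $c\ne c'$, and $\mu:=\max_{\ell\ne\ell'}|w_\ell^*\cdot w_{\ell'}^*|=\tilde O(d^{-1/2})$.
\end{assumption}

\subsection{Structure of the MoE}
Expert $m\in[M]$ computes $f_m(x)=J^{-1}\sum_{j\le J}a_{m,j}\sigma_{m,j}(w_{m,j}\cdot x+b_{m,j})$. Let $\pi(x)$ be the softmax of the scores $\theta_m\cdot x$. Let $m(x)$ maximize the score, with ties broken uniformly at random. The two routing rules give
\[
F_1(x)=\pi_{m(x)}(x)f_{m(x)}(x),\qquad \hat F(x)=\sum_m\one[\theta_m\cdot x\ge0]f_m(x).
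\]

\begin{assumption}[Student Activation Functions]\label{as:act}
Either (A) each neuron has the activation $\sum_{i=k}^p\varepsilon_i\He_i/\sqrt{i!}$ with independent uniform signs $\varepsilon_i$, or (B) every activation is ReLU.
\end{assumption}

\subsection{Training Algorithm}
We use Algorithm~1 of \citet{kawata}. Initially $\theta_m=0$, and independently $w_{m,j}\sim\mathrm{Unif}(\mathbb S^{d-1})$, $a_{m,j}\sim\mathrm{Unif}\{\pm1\}$ and $b_{m,j}\sim\mathrm{Unif}[-B,B]$. Every step uses fresh data.
\begin{description}
\item[Phase I.] For $T_1$ steps, replace each weight $w$ by the normalization of $w+\eta^ty(I-ww^\top)\nabla_wF_1(x)$.
\item[Phase II.] Take one step ($T_2=1$): $\theta_m\gets\theta_m+\frac{\eta^t}{n}\sum_{i\le n}y_i\nabla_{\theta_m}F_1(x_i)$.
\item[Phase III.] Redraw all $w_{m,j}$ and $a_{m,j}$. Take $T_3$ steps as in Phase I, with $\hat F$ in place of $F_1$.
\item[Phase IV.] Multiply each weight by a random sign and redraw the biases from $\mathrm{Unif}[-C_b,C_b]$. Minimize $T_4^{-1}\sum_{i\le T_4}(\hat F(x_i)-y_i)^2+\lambda\|a\|^2$ over $a$.
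\end{description}

\begin{remark}\label{rem:conv}
We have made three points explicit. First, \citet{kawata} do not list a condition on $v_c\cdot v_{c'}$, but their router computation treats it as zero. Some separation is necessary, since the conclusion is false when $v_1=v_2$. Second, their pseudocode leaves the initial biases unspecified. We draw them uniformly, as their Appendix~A.3 does, and treat $B$ as a hyperparameter. Third, their theorem does not specify $M$, and their proof takes $M=O(1)$. Our $M$ is also constant, but we do not claim the value $O(C\log C)$ from their initialization lemma.

We do not use their normalization of the links, the equality of the leading Hermite coefficients in absolute value, or their assumption that Hermite coefficients keep their signs during training.
\end{remark}

\section{Main Results}

\subsection{Main Theorem}

\begin{theorem}\label{thm:main}
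Let Assumptions~\ref{as:teacher}--\ref{as:act} hold and fix $A>0$. There are constants $M$ and $K_*$ such that the following holds for large $d$ whenever
\[
d^{-A}\vee\rho^{K_*}\mu^{k-1}\le\epsilon\le1.
\]
Take $J=K_*$ in case (A) and $J=\lceil K_*/\epsilon\rceil$ in case (B). For suitable deterministic $\eta^t,\lambda,B,C_b$ and
\[
T_1=\tilde\Theta(d^{k-1}),\quad n=\tilde\Theta(d),\quad T_3=\tilde\Theta(d^{k-1}\vee d\epsilon^{-2}),\quad T_4=\tilde\Theta(J\epsilon^{-2}),
\]
the trained model satisfies, with probability at least $0.99$,
\[
\max_c\ \E_c\bigl|\hat F(x)-f_c^*(w_c^*\cdot x)-s_cg^*(w_g^*\cdot x)\bigr|\le\epsilon .
\]
\end{theorem}

\begin{remark}[The range of $\epsilon$]\label{rem:range}
Theorem~4.6 of \citet{kawata} has the same $T_1$ and $n$, with $J=O(\epsilon^{-1})$, $T_3=\tilde\Theta(d^{k-1}\vee d\epsilon^{-2}\vee\epsilon^{-3})$ and $T_4=\tilde\Theta(\epsilon^{-2})$. It prints no range for $\epsilon$. One is needed, because at fixed $d$ the clusters overlap. Their proof assumes $J\lesssim\sqrt{\log d}$, and so treats only $\epsilon\gtrsim(\log d)^{-1/2}$.

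Theorem~\ref{thm:main} gives all of these rates for every $\epsilon\ge1/\polylog(d)$, and in case (A) throughout its range. Two extensions beyond the original range are not proved here. We say nothing below the displayed lower bound on $\epsilon$. Also, for ReLU with $1/\epsilon$ larger than every polylogarithm, we use $T_4=\tilde\Theta(\epsilon^{-3})$ rather than $\tilde\Theta(\epsilon^{-2})$. The total sample size is still within their bound, which has $\epsilon^{-3}$ in $T_3$.
\end{remark}

\subsection{Proof Sketch}

\paragraph{One neuron.}
The teacher direction whose equation $\dot X_\ell=\gamma_\ell X_\ell^{k-1}$ blows up first captures the neuron. The neuron then converges to the plane spanned by this direction and the cluster mean. It keeps a small tilt toward the mean, because that coordinate acts as a trainable bias.

\paragraph{Phases I and II.}
A few large steps give most neurons of an expert the same overlaps. We then train briefly, so that few neurons escape on average. With constant probability an expert has a strong preference for one cluster. It is then above average there and below average elsewhere, so the router sends it exactly that cluster.

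\paragraph{Phases III and IV.}
On a single cluster the shared task no longer cancels, so both directions capture neurons. Combining neurons with different tilts removes the tilt. Ridge regression then competes with this combination.

\section{Conclusion}
The learning guarantee for this MoE reduces to one statement about a single neuron, a comparison with an average, and a linear regression bound. It would be useful to determine the optimal $T_4$ for ReLU at polynomially small $\epsilon$, and to allow strongly correlated cluster means.

\appendix

\section{Preliminaries}

The letter $P$ denotes a factor $\rho^{O(1)}$ that may change from line to line. We let $\delta$ be a fixed negative power of $\rho$, so small that $P\delta\to0$ for every $P$ below. The exponents in $P$ do not depend on this choice.

Besides textbook inequalities we use one result, due to \citet{cw}. If $F\ne0$ is a polynomial of degree at most $N$ in a Gaussian vector, or in a uniform vector on a cube, then
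\begin{equation}\label{eq:cw}
\mathbb P\bigl(|F|\le s\|F\|_{L^2}\bigr)=O_N(s^{1/N}).
\end{equation}

\subsection{Hermite Polynomials and Activation Functions}
In case (A), set $B=\rho^{3/2}$ and $\psi(s)=B^{k-p}a\sigma(s+b)$. In case (B), set $\psi(s)=a\sigma(s+b)$; here $B$ is a constant chosen in Section~\ref{sec:expert}. The \emph{type} of a neuron is $(a,\sigma,b/B)$. Its law does not depend on $d$.

For $Z\sim\mathcal N(0,1)$, let $\alpha_i(\beta)=\E[\psi(Z+\beta-b)\He_i(Z)]$. Integration by parts gives $\alpha_i'=\alpha_{i+1}$, and
\[
\text{(A)}\quad\alpha_0(\beta)=aB^{k-p}\sum_{i=k}^p\frac{\varepsilon_i\beta^i}{\sqrt{i!}},\qquad\qquad
\text{(B)}\quad\alpha_i=a\varphi^{(i-2)}\quad(i\ge2).
\]
For $|\beta-b|\le\rho$ and $i\ge2$, we thus have $\alpha_i=O(B^{k-i})$ in (A) and $\alpha_i=O(1)$ in (B). For a fixed type, $\alpha_k(b)$ has a limit $\alpha$. This limit is bounded, is nonzero for almost every type, and changes sign with $a$.

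Put $H_h(\kappa,\beta)=\sum_{i=k}^p\hat h_i\alpha_i(\beta)\kappa^i$ and $\beta_c=b+\rho\,v_c\cdot w$. For unit $w$, Hermite orthogonality gives
\begin{equation}\label{eq:L}
L_c(w):=\E_c[y\psi(w\cdot x)]=H_{f_c^*}(w_c^*\cdot w,\beta_c)+H_{s_cg^*}(w_g^*\cdot w,\beta_c).
\end{equation}
We extend $L_c$ off the sphere by the right-hand side. On the unit ball, $|L_c|$ is at most a constant $L_{\max}$, and its first two derivatives are at most $P$.

\subsection{Learning Rates and a Chain Rule}
In Phase I, let $\chi=CM\one[m(x)=m]$ and $\mathcal C=[C]$. For an expert that receives exactly cluster $c$ in Phase III, let $\chi=C\one[\text{cluster}=c]$ and $\mathcal C=\{c\}$. After a deterministic rescaling of the learning rate, each neuron follows
\[
w^+=\frac{w+\eta G}{\|w+\eta G\|},\qquad G=\chi y\psi'(w\cdot x)(I-ww^\top)x .
\]
Its drift is $V:=\E G=(I-ww^\top)\nabla L$, where $L=\sum_{c\in\mathcal C}L_c$. We measure time $\tau$ by the sum of the step sizes, and write integrals for the corresponding sums.

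A \emph{block of level $\xi$} has length $1/\rho$. It consists of one step of size $\delta\sqrt\xi$, called the \emph{kick}, followed by $\lceil\delta^{-4}\xi^{-1}\rceil$ equal steps. Kicks are needed only for ReLU. Let $D=d^{k/2-1}$, and let $\bar\tau$ and $N$ be constants chosen in Section~\ref{sec:explore}.
\begin{itemize}
\item The \emph{long run} has $\lceil\rho\bar\tau D\rceil$ blocks of level $d^{-k/2}$.
\item The \emph{short run} has $\lceil\rho^2\rceil$ blocks of level $\min\{d^{-k/2},\epsilon^2/d\}$.
\end{itemize}
Phase I consists of $N$ steps of size $1$ followed by a long run. Phase III consists of a long run followed by a short run. This gives the stated $T_1$ and $T_3$. Over the runs, $d\sum\eta^2\le P\delta^2$.

\begin{lemma}\label{lem:chain}
Suppose $\|\nabla F\|\le P$ and $\|\nabla^2F\|\le K_F$ on the unit ball. From any starting point, w.h.p., on every time interval within the runs,
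\[
\Bigl|F(w(\tau'))-F(w(\tau))-\int_\tau^{\tau'}\nabla F\cdot V\Bigr|\le P\Bigl(\sqrt\Sigma+d\Sigma\bigl(K_F+\sup|w\cdot\nabla F|\bigr)\Bigr).
\]
Here $\Sigma=\sum\eta^2$ and the supremum are taken over that interval.
\end{lemma}
\begin{proof}
Given the past, $\|G\|^2\le Pd$ and $|\nabla F\cdot G|\le P$ w.h.p. Since $G\perp w$, Taylor's formula gives
\[
F(w^+)-F(w)=\eta\nabla F\cdot G+O(P\eta^2d)\bigl(K_F+|w\cdot\nabla F|+\eta\bigr).
\]
Sum this over the interval, using $d\sum\eta^3\le\sqrt\Sigma$. Truncation and Azuma's inequality bound $\sum\eta\nabla F\cdot(G-V)$ by $P\sqrt\Sigma$ on each of the polynomially many intervals.
\end{proof}

We apply the lemma to finitely many functions, and call its left-hand side the \emph{error}. For $F=L$ and $F=\beta_c$ the error is $o(1)$. For a linear function $F$ of norm at most $1$, it is at most
\begin{align}
&P\delta\bigl(d^{-1/2}+\sup|F|\bigr)&&\text{on any interval,}\label{eq:lin}\\
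&P\delta^2\sqrt\xi&&\text{within a block, after its kick.}\label{eq:block}
\end{align}
The second bound uses $\Sigma\le\delta^4\xi$ and $\xi\le d^{-2}$.

\begin{lemma}\label{lem:stable}
Suppose $\Lambda=O(1)$ and $\int_\tau^{\tau'}\Lambda\ge\Omega(\tau'-\tau)-O(1)$ on all subintervals of $[\tau_0,\tau_1]$. Suppose that $Y$ changes by $-\int\Lambda Y+O(E)+o(\sup|Y|)$ on each subinterval of length at most $2$. Then $|Y(\tau_1)|\lesssim e^{-\Omega(\tau_1-\tau_0)}|Y(\tau_0)|+E$.
\end{lemma}
\begin{proof}
By Gronwall's inequality, an interval of length about $1$ maps $Y$ to $(e^{-\int\Lambda}+o(1))Y+O(E)$. Products of consecutive multipliers decay geometrically, so the errors sum to $O(E)$.
\end{proof}

\section{Dynamics of a Single Neuron}

Fix a type with $\alpha\ne0$. Suppose that, at the start of the long run, $\sqrt d\,w_\ell^*\cdot w\to X_\ell$ for all $\ell$ and $v_c\cdot w=O(d^{-1/3})$ for all $c$. Define
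\[
\gamma_c=k\alpha\hat f^*_{c,k}\one[c\in\mathcal C],\qquad
\gamma_g=k\alpha\hat g^*_k\sum_{c\in\mathcal C}s_c,\qquad
\tau_\ell=\frac1{(k-2)(\gamma_\ell)_+X_\ell^{k-2}}\in(0,\infty].
\]
Thus $\tau_\ell$ is the blow-up time of $\dot X_\ell=\gamma_\ell X_\ell^{k-1}$. We say that $\ell$ \emph{wins} if $\tau_\ell$ is smaller than $\bar\tau$ and than every other $\tau_{\ell'}$. In Phase I we have $\gamma_g=0$. Hence, in either phase, a winner occurs in the label of exactly one cluster $c\in\mathcal C$.

For ReLU, each $\partial_\beta H_h(\pm1,\cdot)$ is $\varphi$ times a nonzero polynomial. Choose $K_0\ge2$ so that, for all our links $h$, its real zeros lie in $[2-K_0,K_0-2]$. This constant does not depend on $B$.

\begin{proposition}\label{prop:neuron}
With probability $1-o(1)$, the following hold.
\begin{enumerate}
\item[(i)] If all $\tau_\ell>\bar\tau$, then all $L_c=o(1)$ after the long run.
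\item[(ii)] Suppose $\ell$ wins, with cluster $c$. After the long run, $L_c\ge L_0$ and $L_{c'}=o(1)$ for $c'\in\mathcal C\setminus\{c\}$. Here $L_0>0$ depends only on the teacher and the type.
\item[(iii)] Suppose $\ell$ wins in Phase III. The final weight has the orthogonal decomposition $w=\kappa\,\mathrm{sgn}(X_\ell)w_\ell^*+uv_c+r$, where $\kappa=1-o(1)$, $\|r\|\le P\delta\epsilon$, and
\[
\begin{cases}
|u|\le P\delta\epsilon&\text{in (A) with }p=k,\\
u=(1+o(1))(p-k)\rho/(kb)&\text{in (A) with }p>k,\\
|\rho u+b|\le K_0&\text{in (B).}
\end{cases}
\]
\end{enumerate}
\end{proposition}

Cases (i) and (ii) cover almost every $X$. By dominated convergence, the proposition therefore also applies to a random type and a random start whose rescaled overlaps converge in law, up to sign, to a standard Gaussian vector.

\subsection{Escape and Convergence}
Constants in this proof may depend on the type and on $X$.

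\paragraph{Step 1: the limiting equation.}
Put $X_\ell(s)=\sqrt d\,w_\ell^*\cdot w(Ds)$. While these are bounded, \eqref{eq:L} gives $v_c\cdot V=O(\rho d^{-k/2})$. By \eqref{eq:lin}, $v_c\cdot w$ stays $O(d^{-1/3})$, so $\beta_c=b+o(1)$. Then \eqref{eq:L} and \eqref{eq:lin} give
\[
X_\ell(s)=X_\ell+\int_0^s\gamma_\ell X_\ell(s')^{k-1}ds'+o(1).
\]
By Gronwall's inequality, $X(s)$ converges to the solution of the limiting equation on compact intervals before its first blow-up. This proves (i).

Now let $\ell$ win. Write $e=\mathrm{sgn}(X_\ell)w_\ell^*$, $v=v_c$, and
\[
w=\kappa e+uv+r\quad(r\perp e,v),\qquad\beta=b+\rho u,\qquad q=\max_{\ell'\ne\ell}|w_{\ell'}^*\cdot r|.
\]
Split $L=H(\kappa,\beta)+R$, where $H$ is the term of \eqref{eq:L} that contains the winner. From here on, subscripts $\kappa$ and $\beta$ denote derivatives. Every term of $R$ contains at least the $k$th power of a losing overlap, and such an overlap is at most $\mu|\kappa|+q$. So, while $q=\tilde O(d^{-1/2})$,
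\begin{equation}\label{eq:flow}
V=(H_\kappa-\Lambda\kappa)e+(\rho H_\beta-\Lambda u)v-\Lambda r+O\bigl((\mu|\kappa|+q)^{k-1}\bigr),
\end{equation}
where $\Lambda=\kappa H_\kappa+(\beta-b)H_\beta=O(\kappa^k)$.

The losing solutions are bounded on $[0,\tau_\ell]$. Hence there is a constant $Q$ such that, for every constant $K$, the neuron reaches $\kappa\ge Kd^{-1/2}$ before time $\tau_\ell D$, with $q\le Qd^{-1/2}/2$.

\paragraph{Step 2: doubling.}
Let $H_0(\beta)$ be the coefficient of $\kappa^k$ in $H$. Then $H_0(b)\to\gamma_\ell/k>0$. In (A), $H_0=H_0(b)+o(1)$ on $I=[b-\rho,b+\rho]$, which $\beta$ cannot leave. In (B), choose a regular value of $H_0$ in $(0,H_0(b))$, and let $I$ be the component of its superlevel set that contains $b$. Then $I$ is compact and $H_0'$ points inward near both ends.

Fix a small constant $\kappa_1$, and then a large $K$. Follow the neuron while $\kappa\le\kappa_1$, $\beta\in I$ and $q\le Qd^{-1/2}$. By \eqref{eq:flow}, the drift of $\kappa$ is $\Omega(\kappa^{k-1})$ whenever $\kappa\ge Kd^{-1/2}/2$. By \eqref{eq:lin}, $\kappa$ therefore passes from any value $s\ge Kd^{-1/2}$ to $2s$ in time $O(s^{2-k})$, without falling below $s/2$. Summing over the doublings gives
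\[
\text{elapsed time}=O(K^{2-k}D),\qquad\int\kappa^{k-1}=O(1),\qquad\int|\Lambda|=O(\kappa_1^2),
\]
with constants that depend only on the teacher and the type. The remainder in \eqref{eq:flow} thus integrates to $O(\mu^{k-1}+Q^{k-1}K^{2-k}d^{-1/2})$. For small $\kappa_1$ and large $K$, it follows that $q$ grows by less than $Qd^{-1/2}/2$ and that the long run has not ended.

In (B), the drift of $\beta$ is $\rho^2\kappa^k(H_0'(\beta)+O(\kappa_1)+o(1))$, apart from a term with integral $o(1)$. This points inward near the ends of $I$, and the error is $o(1)$. So $\beta$ stays in $I$.

The neuron therefore reaches $\kappa=\kappa_1+o(1)$ with $\beta\in I$. At that time $H\ge3L_0$, for some $L_0>0$ that depends only on the teacher and the type.

\paragraph{Step 3: contraction.}
Stop at the first block that begins with $q>\rho d^{-1/2}$. Until then $q\le2\rho d^{-1/2}$, by \eqref{eq:lin} and \eqref{eq:flow}, so $R=o(1)$. Apply Lemma~\ref{lem:chain} to the bounded function $L$, for which $\nabla L\cdot V=\|V\|^2$. This gives
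\begin{equation}\label{eq:energy}
H\ge2L_0\quad\text{from now on},\qquad\int\|V\|^2=O(1).
\end{equation}
In particular, $\kappa$ stays positive. We claim that, on every interval between the end of Step 2 and the stop,
\begin{equation}\label{eq:contract}
\int_\tau^{\tau'}\Lambda\ge\tfrac12L_0(\tau'-\tau)-O(1).
\end{equation}
In (A) this is immediate, because $\Lambda=kH+O(\rho/B)$. Section~\ref{sec:relu} proves it in (B).

Apply Lemma~\ref{lem:stable} to $Y=w_{\ell'}^*\cdot r$ with $E=d^{-1/2}$. It gives $q=O(d^{-1/2})$, so the stop never occurs. This proves (ii).

\paragraph{Step 4: the short run.}
Let $Y=(\|r\|^2+\delta^2\epsilon^2)^{1/2}$, whose Hessian is at most $1/(\delta\epsilon)$. By \eqref{eq:flow} and $q\le\|r\|$, its drift is $-\Lambda Y+O(\delta\epsilon+\mu^{k-1})+o(Y)$. On intervals of length at most $2$ we have $d\Sigma\le P\delta^2\epsilon^2$, so its error is at most $P\delta\epsilon$. Also $\mu^{k-1}\le\delta\epsilon$ for large $K_*$. The run has length at least $\rho$, so Lemma~\ref{lem:stable} gives $\|r\|\le P\delta\epsilon$ throughout its second half.

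It remains to locate $u$.
\begin{itemize}
\item In (A) with $p=k$, we have $H_\beta=0$. The same argument then applies to $r+uv$.
\item In (A) with $p>k$, put $u_*=(p-k)\rho/(kb)$. The formula for $\alpha_0$ gives $\rho H_\beta=\Lambda u_*+o(\rho/B)$. Apply Lemma~\ref{lem:stable} to $u-u_*$.
\item In (B), \eqref{eq:energy} keeps $\beta$ bounded, so $\kappa=1-o(1)$ in the second half of the run. On $|\beta|\ge K_0-1$, the function $H(1,\beta)$ tends to zero monotonically in $|\beta|$, with nonzero derivative. Since $H\ge2L_0$, the drift of $\beta$ there points inward and has size $\Omega(\rho^2)$. Hence $|\beta|\le K_0$ at the end.
\end{itemize}
In all cases $u=o(1)$, and so $\kappa=1-o(1)$. This proves (iii).\qed

\subsection{The Contraction Bound for ReLU}\label{sec:relu}
Differentiating $\varphi'=-\beta\varphi$ repeatedly gives $i\alpha_i=\alpha_i-\beta\alpha_i'-\alpha_i''$. Therefore
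\[
\Lambda=H-H_{\beta\beta}-bH_\beta .
\]
By \eqref{eq:flow}, $|H_\beta|\lesssim(1+\|V\|^2)/\rho$, so the last term integrates to $o(1+\tau'-\tau)$. To prove \eqref{eq:contract}, it suffices to show that $H_{\beta\beta}\le L_0$ outside $O(\rho)$ blocks, since these have total length $O(1)$.

Fix $\iota>0$ such that $H_{\beta\beta}$ changes by at most $L_0/4$ when $\kappa$ and $\beta$ change by at most $\iota$. Within a block, $\kappa$ changes by $o(1)$. Call a block \emph{moving} if $\beta$ gets farther than $\iota$ from its initial value. Call it \emph{steep} if it starts with $H_{\beta\beta}\ge L_0/2$. In a block that is neither, $H_{\beta\beta}\le L_0$.

A moving block has $\int\|V\|\gtrsim1/\rho$, and hence $\int\|V\|^2\gtrsim1/\rho$ by Cauchy--Schwarz. By \eqref{eq:energy}, there are $O(\rho)$ moving blocks. We show next that, given the past, a steep block is moving with probability $\Omega(1)$. Azuma's inequality then bounds the number of steep blocks by $O(\rho)$ as well.

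Let $\Pi$ project onto the orthogonal complement of $v$ within the span of all $w_{\ell'}^*$ and $v_{c'}$. Consider two events for the kick.
\begin{itemize}
\item On the first, $\chi=0$, so $w$ does not change.
\item On the second, the sample comes from cluster $c$, $\chi\psi'\ne0$, $|y|=\Theta(1)$, $\|z\|\le2\sqrt d$, and $\Pi z$, $v\cdot z$, $w\cdot z$ are $O(1)$. Then $\beta$ changes by $\pm Y_0$ with $Y_0=\Theta(\rho^2\delta\sqrt\xi)$, and $\Pi w$ changes by $O(Y_0/\rho^2)$.
\end{itemize}
Both have probability $\Omega(1)$, by \eqref{eq:cw} and the boundedness of $\beta$. By \eqref{eq:block}, the later errors in $(\beta,\Pi w)$ within the block are w.h.p.\ at most $Y_0/\rho$. So it suffices to rule out a pair of non-moving realizations, one from each event, that both obey this error bound.

Such a pair stays in the convex region where $\kappa$ and $\beta$ are within $\iota$ of their initial values, $\|\Pi w\|\le1$, and $q\le2\rho d^{-1/2}$. The drifts of $\beta$ and $\Pi w$ depend only on $(\beta,\Pi w)$. They are
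\[
\rho^2H_\beta-\Lambda(\beta-b)\qquad\text{and}\qquad H_\kappa e-\Lambda\Pi w,
\]
plus terms from $R$ whose derivatives are $o(1)$. In this region $H_{\beta\beta}\ge L_0/4$. So the first drift has $\beta$-derivative $\Omega(\rho^2)$ and other derivatives $O(\rho^2)$, while the second is $O(1)$-Lipschitz.

Let $Y$ be the difference between the two values of $\beta$, with the errors removed and the sign chosen so that it starts at $Y_0$. As long as $Y$ has not decreased, Gronwall's inequality over time $1/\rho$ bounds the difference in $\Pi w$ by $O(Y/\rho)$. The next step therefore multiplies $Y$ by at least $1+\Omega(\rho^2\eta)$. By induction, $Y$ ends above $e^{\Omega(\rho)}Y_0$, which tends to infinity. But non-moving realizations have $Y\le2\iota+o(1)$. This contradiction proves \eqref{eq:contract}.\qed

\section{Proof of MoE Training}

\subsection{Exploration Stage}\label{sec:explore}
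Let $S_{m,c}$ be the average of $L_c$ over the neurons of expert $m$ after Phase I. Let $\bar S_c$ be the average of $S_{m,c}$ over $m$.

\begin{lemma}\label{lem:explore}
There are constants $\bar\tau,M,N$ such that the following holds with probability at least $0.997$, whenever $J$ exceeds a constant. For every $c$ there is an expert $m_c$ with $S_{m_c,c}-\bar S_c\ge\Omega(1)$ and $S_{m_c,c'}-\bar S_{c'}\le-\Omega(1)$ for all $c'\ne c$.
\end{lemma}
\begin{proof}
Condition on the routing of the $N$ unit steps. The states of different experts after these steps are then independent.

\emph{The unit steps.} Say that a neuron \emph{fires} if $\chi\psi'\ne0$. By \eqref{eq:cw}, it then has $|\chi y\psi'|\ge d^{-1/4}$ except with probability $o(1)$. Its new weight is thus the normalization of $\pm(x+O(d^{1/4})w)$. So its rescaled overlaps become $X=\pm Z+o(1)$, where $Z=(w_\ell^*\cdot x)_\ell$ is common to the whole expert, and $v_c\cdot w$ remains $\tilde O(d^{-1/2})$.

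In (A), a neuron fires on every sample sent to its expert. In (B), it fires if $w\cdot z+b+o(1)>0$. Given the past, this has probability at least a constant $\pi_0>0$ and is asymptotically independent of $Z$. In both cases, the final $X$ is asymptotically a standard Gaussian vector up to sign, independent of the type. The sign does not affect the $\tau_\ell$, since $k$ is even.

\emph{Bounds on the scores.} For each neuron, put
\[
L_c^-=L_0\one[c\text{ wins}],\qquad L_c^+=L_{\max}\one[\tau_c\le\bar\tau].
\]
Define $S^\pm_{m,c}$ and $\bar S_c^\pm$ as the corresponding averages. Proposition~\ref{prop:neuron} and Markov's inequality give $S^-_{m,c}-o(1)\le S_{m,c}\le S^+_{m,c}+o(1)$ with probability $1-o(1)$, uniformly in $J$.

Call a type \emph{$c$-good} if $\min\{\gamma_c,L_0\}\ge\vartheta$. Since $\mathbb P(\gamma_c>0)=1/2$, we can fix $\vartheta\in(0,L_{\max})$ so that this has probability at least $1/3$ for every $c$. Next choose $\bar\tau$ so small that $\E L_c^+\le\vartheta/20$ under the limiting law. Under that law, put $\vartheta'=\min_c\E L_c^-\in(0,\vartheta/20]$.

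\emph{A specialized expert.} Suppose expert $m$ receives at least $N_0$ unit steps. With probability $\Omega(1)$, each of its last $N_0$ samples has $|Z_c|$ so large, and the other $|Z_\ell|$ so small, that $X=\pm Z$ gives $\tau_\ell>2\bar\tau$ for all $\ell\ne c$ and all types, and $\tau_c<\bar\tau/2$ for all $c$-good types.

Given this event, the expected fraction of neurons that inherit their overlaps from none of these samples is at most $(1-\pi_0)^{N_0}+o(1)$. Take $N_0$ and $J$ large. Then, with conditional probability at least $1/2$, this fraction is at most $\vartheta'/(4L_{\max})\le1/20$, and at least a quarter of the neurons are $c$-good. It follows that
\begin{equation}\label{eq:pure}
S^-_{m,c}\ge\vartheta/5,\qquad S^+_{m,c'}\le\vartheta'/4\quad(c'\ne c).
\end{equation}
So \eqref{eq:pure} has probability at least a positive constant that does not depend on $M$ or $J$.

Choose $M$ large, and then $N$ so large that every expert receives $N_0$ unit steps with probability at least $0.999$. On that event, independence and Chebyshev's inequality give the following with probability at least $0.999$: every $c$ has an expert satisfying \eqref{eq:pure}, $\bar S_c^+\le\vartheta/10$, and $\bar S_c^-\ge\vartheta'/2$. The lemma follows.
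\end{proof}

\subsection{Router Learning Stage}
\begin{lemma}\label{lem:router}
Take $n=\lceil d/\delta\rceil$ and any positive learning rate. On the event of Lemma~\ref{lem:explore}, the following holds with probability $1-o(1)$. For a fresh sample and every $c$, w.h.p.\ $\theta_{m_c}\cdot x\ge0$ if and only if the sample comes from cluster $c$.
\end{lemma}
\begin{proof}
Let $\tilde f_m(x)$ be the average of $\psi(w\cdot x)$ over expert $m$. At $\theta=0$ the softmax is uniform, so the new $\theta_m$ is a positive multiple of
\[
\frac Mn\sum_{i\le n}\Bigl(\one[m(x_i)=m]-\frac1M\Bigr)y_i\tilde f_{m(x_i)}(x_i)\,x_i .
\]
This vector has total variance at most $Pd/n=o(1)$. Its mean is $\E[y\tilde f_mx]$ minus the average of that quantity over experts. For one neuron, Stein's lemma gives
\[
\E_c[y\psi x]=\rho L_cv_c+\E_c[\psi\nabla_xy]+\E_c[y\psi']\,w .
\]
The middle term is orthogonal to all $v_{c'}$. It involves only $\alpha_i$ with $i\ge k-1$, so its norm is $O(\rho^{3/2})$. The last term is $O(1)$. Hence, for $x=\rho v_c+z$, the score $\theta_m\cdot x$ is a positive multiple of a Gaussian variable with mean $\rho^2(S_{m,c}-\bar S_c+o(1))/C$ and variance $O(\rho^3)$. For the experts of Lemma~\ref{lem:explore}, its sign is wrong with probability $e^{-\Omega(\rho)}$.
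\end{proof}

\subsection{Expert Learning Stage}\label{sec:expert}
For each pair $(m,c)$, consider the idealized Phase III in which expert $m$ receives exactly cluster $c$. By Lemma~\ref{lem:router}, the true run of $m_c$ coincides with its idealized run w.h.p. Idealized runs do not involve the router. We may therefore analyze each one unconditionally and take a union bound over the $MC$ pairs.

Fix $(m,c)$ and $\ell\in\{c,g\}$. Call a neuron \emph{aligned} if $\ell$ wins, $X_\ell>0$, its Phase IV sign is $+1$, and the conclusion of Proposition~\ref{prop:neuron}(iii) holds.

Now both $\gamma_c$ and $\gamma_g$ are nonzero, and each is positive for one sign of $a$. So the first three conditions have probability $\Omega(1)$, even if we also require $b/B$ to lie in a fixed subinterval of $[-1,1]$. They are independent across neurons. The fourth removes an expected fraction $o(1)$. By the inequalities of Chebyshev and Markov, each such subinterval contains $\Omega(J)$ aligned neurons with probability $1-O(1/J)-o(1)$.

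Define the \emph{tilt} of an aligned neuron as $\omega=u/\kappa$. Proposition~\ref{prop:neuron}(iii) separates the tilts as follows.
\begin{itemize}
\item In (A) with $p>k$, the width is constant and the values $b/B$ are almost surely distinct. So the tilts are pairwise at least $1/\rho$ apart with probability $1-o(1)$.
\item In (B), set $B=(p+1)(2K_0+3)$. For $0\le i\le p$, let group $i$ consist of the aligned neurons with $b-i(2K_0+3)\in[0,1]$. Each group has $\Omega(J)$ members. All tilts are $O(1/\rho)$, and tilts from different groups are at least $1/\rho$ apart.
\end{itemize}

\subsection{Second Layer Optimization Stage}

\subsubsection{Approximation of Single Index Polynomials}
Keep $(m,c,\ell)$ fixed, and let $h$ be the corresponding link, $f_c^*$ or $s_cg^*$. Take $C_b=B$ in (A) and $C_b=4\log J$ in (B). Write $b_j'$ for the new biases.

\begin{lemma}\label{lem:approx}
If $K_*$ is large, then with probability at least $1-10^{-3}/(MC)$ there are coefficients $a_j^\circ$ with $\sum_j|a_j^\circ|\le P$ and
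\[
\Bigl\|\sum_ja_j^\circ\sigma_j(w_j\cdot x+b_j')-h(w_\ell^*\cdot x)\Bigr\|_{L^2(\text{cluster }c)}\le\frac{\epsilon}{300C}.
\]
\end{lemma}
\begin{proof}
We use only aligned neurons. Deleting the residuals $r_j$ changes such a sum by at most $P\delta\epsilon=o(\epsilon)$ in $L^2$. Put $z_1=w_\ell^*\cdot z$ and $z_2=v_c\cdot z$. We must approximate $h(z_1)$ using the functions
\begin{equation}\label{eq:features}
\sigma_j\bigl(\kappa_j(z_1+\omega_jz_2)+\rho u_j+b_j'\bigr).
\end{equation}

\emph{Case (A).} Suppose $p>k$. Take $\binom{p+2}2$ aligned neurons, and expand \eqref{eq:features} in the monomials of degree at most $p$ in $(z_1,z_2)$. The determinant of the coefficient matrix is a polynomial in the $b_j'$.

Assign $i+1$ neurons to each degree $i\in\{0,\dots,p\}$, and differentiate $p-i$ times in each of their biases. Their rows become polynomials whose leading part is a constant multiple of $\kappa_j^i(z_1+\omega_jz_2)^i$. The differentiated matrix is therefore block triangular, and its diagonal blocks are rescaled Vandermonde matrices. Since the tilts are separated, the original determinant has a coefficient of size at least $1/P$.

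By \eqref{eq:cw}, the determinant has size at least $1/P$ with probability $1-o(1)$. All matrix entries are at most $P$. Cramer's rule thus represents $h(z_1)$ exactly, with coefficients at most $P$. If $p=k$, delete $u_jv_c$ together with $r_j$, and use the same argument in one variable with one neuron per degree.

\emph{Case (B).} Choose any $\omega^{(i)}$ in the range of the tilts of group $i$. The function $\omega\mapsto h(z_1+\omega z_2)$ is a polynomial of degree at most $p$. Lagrange interpolation at $\omega=0$ therefore writes $h(z_1)$ as a combination of the $h(z_1+\omega^{(i)}z_2)$, with coefficients $O(1)$. It suffices to approximate one such function for each group.

Put $R_0=\log J$, $\Delta=(JR_0^p)^{-1/2}$ and $N_1=\lceil R_0^3/\Delta\rceil$. Sort the group by tilt. Some $2N_1$ consecutive neurons have tilts within an interval of length
\[
O\bigl(N_1/(\rho J)\bigr)=O(R_0^{p+3}\Delta/\rho)\le\Delta.
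\]
Let $\omega$ be their median tilt, and put $s=z_1+\omega z_2$.

Up to the factor $\kappa_j$, \eqref{eq:features} equals $(z_1+\omega_jz_2-t_j)_+$. The $t_j$ are independent, with density $\Omega(1/R_0)$ on $[-3R_0,3R_0]$. Cut this interval into cells of length about $\Delta$. Except with probability $Je^{-\Omega(R_0^2)}$, every cell contains a $t_j$ from each side of the median.

In each cell, take the convex combination of these two features whose mean tilt is $\omega$, and let $t$ be its mean threshold. ReLU is linear away from its kink. So the combination differs from $(s-t)_+$ by $O(\Delta(1+|z_2|))$, and it agrees with $(s-t)_+$ unless $|s-t|=O(\Delta(1+|z_2|))$.

Cut $h$ off smoothly between $|s|=R_0$ and $|s|=2R_0$. This costs $O(1/J)$ in $L^2$, and the result has second derivative $O(R_0^p)$. Its piecewise linear interpolant at the knots $t$ has uniform error $O(R_0^p\Delta^2)$. The interpolant is a combination of the $(s-t)_+$ with coefficients $O(R_0^p\Delta)$, whose absolute sum is at most $P$.

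Now replace each $(s-t)_+$ by its pair of features. For a given $z$, only $O(1+|z_2|)$ terms change. The total change is $O(R_0^p\Delta^2(1+|z_2|)^2)$. Since $R_0^p\Delta^2=1/J$, the final $L^2$ error is $O(1/J)=O(\epsilon/K_*)$.
\end{proof}

\subsubsection{Optimizing the Second Layer}
Condition on everything before the Phase IV sample. Let $\phi(x)\in\mathbb R^{MJ}$ list the gated features, so that $\hat F=\phi\cdot a/J$. Let $y^*=y-\nu$ be the noiseless label.

For each $c$, give expert $m_c$ the sum of its two combinations from Lemma~\ref{lem:approx}. Give every other expert zero coefficients. By Lemma~\ref{lem:router} and Cauchy--Schwarz, routing mistakes contribute $d^{-\omega(1)}$. We obtain a vector $a^\circ$ with
\[
\|a^\circ\|\le P,\qquad\|\phi\cdot a^\circ-y^*\|_{L^2}\le\epsilon/(100C).
\]

Set $\Gamma=J/\delta$, $T_4=\lceil J/(\delta\epsilon)^2\rceil$ and $\lambda=\Gamma/(T_4J^2)$. In the variable $a/J$, Phase IV minimizes the sum of squared residuals plus $\Gamma$ times the squared norm.

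Add an independent test point to the sample. Let $\Phi$ be the feature matrix of all $T_4+1$ points, and let $W=\Phi(\Phi^\top\Phi+\Gamma I)^{-1}\Phi^\top$. W.h.p.\ every point has $\|\phi\|^2\le\Gamma$, and then every $W_{ii}\le1/2$. By the Sherman--Morrison formula, the estimator trained without point $i$ has error
\[
\frac{((W-I)y^*)_i+((W-\operatorname{diag}W)\nu)_i}{1-W_{ii}}
\]
at that point. Since $Wy^*$ is the ridge fit to $y^*$, and since $0\preceq W\preceq I$ has rank at most $MJ$,
\[
\|(W-I)y^*\|^2\le\|\Phi a^\circ-y^*\|^2+\Gamma\|a^\circ\|^2,\qquad\|W-\operatorname{diag}W\|_F^2\le MJ .
\]
Average the squared errors over $i$ and use exchangeability:
\[
\E\|\hat F-y^*\|_{L^2}^2\le4\Bigl(\frac{\epsilon^2}{10^4C^2}+\frac{P\Gamma+\zeta^2MJ}{T_4}\Bigr)+d^{-\omega(1)}\le\frac{\epsilon^2}{10^3C^2}.
\]
The term $d^{-\omega(1)}$ covers the event that some $\|\phi\|^2>\Gamma$. It follows from Cauchy--Schwarz, because the fitted coefficients always satisfy $\|a/J\|^2\le\sum_iy_i^2/\Gamma$.

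By Markov's inequality, $\|\hat F-y^*\|_{L^2}\le\epsilon/C$ with probability at least $0.999$. Each cluster has mass $1/C$, so its $L^1$ error is then at most $\epsilon$. The failure probabilities are at most $0.003$ in Lemma~\ref{lem:explore}, $0.002$ over the $2MC$ uses of Lemma~\ref{lem:approx}, $0.001$ here, and $o(1)$ elsewhere. Their sum is below $0.01$, which proves Theorem~\ref{thm:main}.\qed

\end{document}
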